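# Blind Graph Matching With Unrelated Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind graph matching recovers the node correspondence between two hidden graphs from signals filtered on them. Existing guarantees require the two filters to rank the graph frequencies in the same order, and they use at least order $n\log n$ signals for $n$ nodes. In this paper, we remove the ordering requirement for Gaussian signals whose covariance spectra are bounded above and below. For isomorphic graphs with a Haar-distributed eigenbasis and power spectra bounded away from flat, we show that an explicit sum of seven terms determines the order of the sample complexity. It is always $O(n^{3/4}\log^{1/4}n)$, and the orders $n^{1-1/r}\log^{1/r}n$, $r=2,3,4$, all occur. When the two power spectra are asymptotically uncorrelated, as they are for almost every relative ordering, we also find the exact constant. Above the threshold, an estimator that knows neither filter matches every node. Below it, no estimator matches a positive fraction of the nodes. The $n^{3/4}\log^{1/4}n$ upper bound extends to every graph satisfying a rigidity condition, which we verify for fixed continuous non-flat filters of dense Erdős–Rényi adjacency matrices. The results are information-theoretic: our estimators search over all permutations.

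## I. Introduction

Graph matching identifies the nodes of one network with those of another. When both graphs are observed, its statistical limits are well understood. In particular, Ganassali [1] and Wu, Xu, and Yu [2] found the sharp threshold for correlated Gaussian weights.

Liu, Scaglione, and Wai [3] introduced the *blind* problem, in which each graph is seen only through the outputs of an unknown filter. They adapted Umeyama's method [4] to sample covariance matrices. Their analysis assumes that the two filters order the graph frequencies identically, and it calls for order $n\log n$ signals together with large spectral gaps. They left matching under generally unknown filter characteristics as an open problem.

Related work also relies on a resemblance between the two matrices being matched. Han, Rigollet, and Stepaniants [5] obtained minimax rates when the two covariances are equal up to relabeling, with upper bounds that assume order $n\log n$ samples. The works [6], [7] match correlated Gaussian databases under an unknown rotation, where corresponding Gram entries are correlated. With unrelated filters, corresponding covariance entries can be exactly uncorrelated. What survives, for isomorphic graphs, is that the correctly aligned covariances commute. We determine how much this is worth.

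### A. Contributions

We work with Gaussian signals whose covariance spectra are bounded above and below.

- For Haar eigenbases and $M\le n^{4/5}$ signals per graph, we give an explicit quantity $\mathcal I(M)$ such that matching changes from impossible to exact at $\mathcal I(M)\asymp n\log n$. For asymptotically uncorrelated spectra, the transition is all-or-nothing and occurs at $\mathcal I(M)=(1+o(1))n\log n$ (Theorem 1).
- For isomorphic graphs in this model, $O(n^{3/4}\log^{1/4}n)$ signals suffice for every pair of spectra bounded away from flat. This order is necessary for almost every relative frequency ordering (Corollary 1). Far more signals are needed to estimate either graph (Remark 1).
- For any graph and any symmetric shift operator, we give a guarantee in terms of one rigidity parameter (Theorem 2). We bound this parameter for dense Erdős–Rényi adjacency matrices (Proposition 4).

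Several ingredients come from earlier work. Cycle estimators of spectral moments appear in [8], and the trace criterion for commutation was used for testing in [9]. Our converse uses a finite-dimensional form of Voiculescu's liberation process [10] and integration by parts in the manner of Schwinger–Dyson equations [11]. Lemma 3 is a concentration inequality of a known type; cf. [12].

### B. Organization and Notations

Section II reviews blind spectral matching. Section III presents the model and the estimators, and Section IV analyzes them. Section V gives examples, and Section VI concludes.

We write $\tau=\frac1n\operatorname{tr}$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The Euclidean norm is $|\cdot|$. The set of permutation matrices is $\mathcal P_n$, and $k=k(R)$ is the number of nodes moved by $R\in\mathcal P_n$. For orthogonal $R$, we put
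$$\theta=\tau(R),\qquad \delta=1-\theta=\|R-I\|_F^2/(2n).$$
For $R\in\mathcal P_n$, we have $\delta=k/n$ and $\|R-I\|_*\le2k$. At most $n^k$ permutations move $k$ nodes. Unless indicated otherwise, constants $c,C>0$ depend only on the bound $\Lambda$ below. "With high probability" (w.h.p.) means with probability tending to one.

## II. Conventional Blind Graph Matching

The method of [3] diagonalizes both sample covariances and pairs their eigenvectors by the rank of the eigenvalue. It then solves a linear assignment problem on the absolute values of the paired vectors. This needs the sample eigenvectors to be accurate, and it needs equal ranks to represent equal graph frequencies. The second requirement fails for unrelated filters even with infinitely many signals. We therefore work with mixed moments of the two covariances, which require no eigenvector estimates.

## III. Blind Graph Matching With Unrelated Filters

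### A. System Model

Let $S^{(1)},S^{(2)}$ be symmetric shift operators, such as adjacency or Laplacian matrices, written in the correct common labeling. The signals are
$$y_m^{(i)}=\mathcal H_i(S^{(i)})x_m^{(i)}+w_m^{(i)},\qquad i=1,2,\quad m=1,\dots,M,$$
with independent $x_m^{(i)}\sim\mathcal N(0,I)$ and $w_m^{(i)}\sim\mathcal N(0,\sigma^2I)$. They form matrices $Y_i\in\mathbb R^{n\times M}$ with independent $\mathcal N(0,\Sigma_i)$ columns, where $\Sigma_i=\mathcal H_i(S^{(i)})^2+\sigma^2I$. We observe $Y_1$ and $Y_2'=P^{\star T}Y_2$, where $P^\star$ is uniform on $\mathcal P_n$ and independent of everything else.

**Assumption 1.** $\Lambda^{-1}I\preceq\Sigma_i\preceq\Lambda I$ for a known constant $\Lambda$.

This assumption holds throughout. The next one is used only where stated.

**Assumption 2.** $\Sigma_i=VB_iV^T$, where $B_1,B_2$ are deterministic and $V$ is Haar distributed on $O(n)$.

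Assumption 2 covers Gaussian weighted graphs whose shift is an adjacency matrix from the Gaussian orthogonal ensemble (GOE), after conditioning on the eigenvalues. For isomorphic graphs, $B_1$ and $B_2$ are diagonal and list the two power spectra, in any relative order. Noncommuting $B_1,B_2$ are also allowed and describe inexact matching.

### B. Cycle Statistics

Consider the seven words
$$\mathcal W=\{12,\ 112,\ 122,\ 1112,\ 1122,\ 1222,\ 1212\}.$$
Let $r=r_w$ be the length of $w$, and let $j_w$ count its cyclically adjacent unequal letters. Thus $j_{1212}=4$, and $j_w=2$ otherwise. For a pair of signal matrices, define
$$U_w=\frac1n\operatorname{avg}\ \langle z_1,z_2\rangle\langle z_2,z_3\rangle\cdots\langle z_r,z_1\rangle ,\tag{1}$$
averaging over all tuples of distinct columns with $z_t$ taken from matrix $w_t$.

Write $U_w(R)$ for its value on $(Y_1,RY_2)$. A candidate matching $P$ gives the pair $(Y_1,PY_2')$, which corresponds to $R=PP^{\star T}$. Given the covariances, the mean of $U_w(R)$ is
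$$m_w(R)=\tau(\Sigma_{w_1}\cdots\Sigma_{w_r})\quad\text{with }\Sigma_2\text{ replaced by }R\Sigma_2R^T.$$

Put $\alpha_p=\tau(\Sigma_1^p)$ and $\beta_q=\tau(\Sigma_2^q)$, and define
$$\begin{aligned}
m_w^0&=\alpha_p\beta_q,& e_w&=\alpha_1^2\beta_1^2\alpha_2^{p-1}\beta_2^{q-1}&&(w=1^p2^q),\\
m_w^0&=\alpha_2\beta_1^2+\alpha_1^2\beta_2-\alpha_1^2\beta_1^2,& e_w&=\alpha_1^4\beta_1^4&&(w=1212).
\end{aligned}$$
The number $m_w^0$ is the value the moment would have if the covariances were freely independent. Finally, set
$$\Delta_w=m_w(I)-m_w^0,\qquad s_w^2=\frac{j_we_wn^{r_w-2}}{M^{r_w}},\qquad
\boxed{\ \mathcal I(M)=\sum_{w\in\mathcal W}\frac{M^{r_w}\Delta_w^2}{2j_we_w\,n^{r_w-2}}\ }\tag{2}$$
For isomorphic graphs, $\Delta_{12}$ is the covariance of the two power spectra across the graph frequencies.

### C. The Matching Algorithm

Call $P$, or the corresponding $R$, *admissible* if $\|Y_1^TPY_2'\|\le K\sqrt{nM}$, where $K=K(\Lambda)$ is a large constant.

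**Algorithm 1.**

1. Estimate $\alpha_p$ and $\beta_p$, $p\le3$, by (1) with the words $1^p$ and $2^p$. These estimates do not depend on the matching.
2. Substitute them into the formulas above to obtain $\hat m_w^0$ and $\hat s_w$.
3. Output an admissible $\widehat P$ that maximizes $\sum_w(U_w-\hat m_w^0)^2/\hat s_w^2$ on $(Y_1,PY_2')$.

We also study the *commutator estimator* $\widehat P_c$, which minimizes $U_{1122}-U_{1212}$ over admissible $P$.

## IV. Performance Analysis

Rescaling $Y_1$ and $Y_2$ affects only the constants $\Lambda$ and $K$, so we normalize $\alpha_1=\beta_1=1$. Define
$$\epsilon=\sqrt{M/n},\quad \kappa=\Delta_{12},\quad T_w(R)=\frac{U_w(R)-m_w^0}{s_w},\quad \mu_w=\frac{\Delta_w}{s_w},\quad \Theta=\operatorname{diag}(\theta^{j_w}).$$
For $M\le n$, we have $1/s_w\asymp M\epsilon^{r_w-2}$, and hence
$$2\mathcal I(M)=|\mu|^2\le CM^2(\kappa^2+\epsilon^2).\tag{3}$$

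We use a standard consequence of the Hanson–Wright inequality and a net argument. For fixed covariances, fixed $D$, $M\le n$, and $t\ge1$,
$$\Pr\big(\|Y_c^TDY_d-\mathbb E\,Y_c^TDY_d\|>Ct\|D\|\sqrt{nM}\big)\le2e^{-tM}.\tag{4}$$
Let $\mathcal E$ be the event that $\|Y_c^TY_d-n1_{c=d}I\|\le K\sqrt{nM}$ for $c,d\in\{1,2\}$. Let $\mathcal E_R$ be the event that $\mathcal E$ holds and $R$ is admissible. By (4), $\Pr(\mathcal E_R^c)\le8e^{-M}$ for each $R$.

### A. Error in the Cycle Statistics

**Lemma 1.** Fix $\Sigma_1,\Sigma_2$, let $\sqrt n\le M\le n$, and put $\varrho(R,R')=\tau(\Sigma_1R\Sigma_2R'^T)$. Then
$$\operatorname{Cov}(T_w(R),T_{w'}(R'))=1_{w=w'}\,\varrho(R,R')^{j_w}+\epsilon\,q_{ww'}(R,R').$$
Here $q_{ww'}$ is a polynomial, with bounded degree and coefficients, in normalized traces of bounded-length products of $\Sigma_1,\Sigma_2,R,R'$ and their transposes.

**Lemma 2.** Let Assumption 2 hold, $M\le n$, and $R\in O(n)$. Then
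$$\mathbb E\,T(R)=\Theta\mu+O\big(\delta(\epsilon|\mu|+1)\big),\tag{5}$$
$$\mathbb E\varrho(R,I)=\theta(1+\kappa),\qquad \mathbb E\varrho(R,R)=1+\theta^2\kappa+O(\delta/n).$$
Each of $m_w(R)$, $\varrho(R,I)$, and $\varrho(R,R)$ deviates from its mean by more than $x\sqrt\delta/n$ with probability at most $2e^{-cx^2}$.

*Proof of Lemmas 1 and 2:* See Appendix A. ∎

A union bound over $\mathcal P_n$ needs very small tail probabilities with the correct variance. Admissibility makes these available.

**Proposition 1.** Fix $\Sigma_1,\Sigma_2$ and $R$, and let $\sqrt n\le M\le n$. Let $F=\langle a,T(R)\rangle+\langle a',T(I)\rangle$ with $|a|,|a'|\le\varsigma$. For $x\ge1$,
$$\Pr\Big(\mathcal E_R,\ F-\mathbb EF>\sqrt{2x\operatorname{Var}F}+C\varsigma x/M\Big)\le e^{-x}.$$

*Proof:* See Appendix B. ∎

For $R\in\mathcal P_n\setminus\{I\}$, define the standardized residual
$$\zeta(R)=(I-\Theta^2)^{-1/2}\big(T(R)-\Theta T(I)\big).$$
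It controls the objective through the deterministic inequality
$$|T(I)|^2-|T(R)|^2\ge(1+\theta)\big(\delta|T(I)|^2-|\zeta(R)|^2\big).\tag{6}$$
This is immediate for $\theta=0$. Otherwise, put $t=\theta^{j_w}\le\theta^2$. The Cauchy–Schwarz inequality gives
$$T_w(R)^2\le\Big(\frac{t^2}{\theta^2}+\frac{1-t^2}{1+\theta^2}\Big)\big(\theta^2T_w(I)^2+(1+\theta^2)\zeta_w^2\big).$$
The first factor increases with $t$ and equals one at $t=\theta^2$. Summing over $w$ and using $\theta^2\le\theta$ proves (6).

**Proposition 2.** Let Assumption 2 hold, $M/\sqrt{n\log n}\to\infty$, and $M\le n^{4/5}$. Set $b=1$ if $\kappa\to0$, and let $b$ be a large constant otherwise. Fix $\nu\in(0,1)$. For large $n$, every $R\in\mathcal P_n\setminus\{I\}$, and every $x\le2k\log n$,
$$\Pr\Big(\mathcal E_R,\ |\zeta(R)|^2\ge2bx+\nu\delta(|\mu|^2+n\log n)\Big)\le C_\nu e^{-x}.$$

*Proof:* We may assume $x\ge1$. By Lemma 2, outside a set of $V$ of probability $Cn^{-2k}$, all the traces listed there are within $C\delta\sqrt{\log n/n}$ of their means. Condition on such a $V$. Since $\delta\le1-\theta^{2j_w}\le8\delta$, (5) gives
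$$|\mathbb E[\zeta\mid V]|\le C\sqrt\delta\big(\epsilon|\mu|+1+\epsilon^2\sqrt{n\log n}\big).$$

Replacing $R$ by $I$ changes every trace in Lemma 1 by $O(\delta)$. The terms $q_{ww'}$ therefore contribute $O(\epsilon\delta)$ to the covariance of $T(R)-\Theta T(I)$. The remaining part is diagonal, with entries
$$\varrho(R,R)^j-2\theta^j\varrho(R,I)^j+\theta^{2j}(1+\kappa)^j=1-\theta^{2j}+O(|\kappa|\delta)+o(\delta),\qquad j=j_w.$$
Thus $\operatorname{Cov}(\zeta\mid V)\preceq(b+o(1))I$, uniformly in $R$.

Apply Proposition 1 with $\varsigma=\delta^{-1/2}$ to $\langle u,\zeta\rangle$, for $u$ in a sufficiently fine fixed net of the unit sphere in $\mathbb R^7$. Since $x\le2\delta n\log n$, the term $C\varsigma x/M$ is $o(\sqrt{\delta n\log n})$. All errors are absorbed by $\nu\delta(|\mu|^2+n\log n)$. ∎

### B. Analysis on Mutual Information

The converse rests on the fact that the seven statistics account for essentially all the dependence between the aligned signal sets.

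**Proposition 3.** Let Assumption 2 hold and $\sqrt n\le M\le n^{4/5}$. Suppose that $\mathcal I(M)=O(n\log n)$ and $\kappa\,\mathcal I(M)=o(n\log n)$. Then the mutual information satisfies
$$I(Y_1;Y_2)\le\mathcal I(M)+o(n\log n).$$

*Proof:* See Appendix C. ∎

### C. Analysis on Matching Error Probability

**Theorem 1.** Let Assumptions 1 and 2 hold, let $M\le n^{4/5}$, and put $\iota_n=\mathcal I(M)/(n\log n)$. Suppose that $\Delta_{12}\to0$.

1. If $\liminf\iota_n>1$, then Algorithm 1 returns $P^\star$ w.h.p.
2. If $\limsup\iota_n<1$, then the expected fraction of correctly matched nodes tends to zero for every estimator, even one that knows $B_1$ and $B_2$.

Without the condition on $\Delta_{12}$, the first conclusion holds if $\iota_n\to\infty$, and the second holds if $\iota_n\to0$.

*Proof of achievability:* In both cases, (3) implies $M/\sqrt{n\log n}\to\infty$. Apply Proposition 2 with $x=(1+\nu)k\log n$ and a small fixed $\nu$. Since $\sum_{k\ge2}n^{-\nu k}\to0$, there is a fixed $c_0>0$ such that w.h.p. every admissible $R\ne I$ satisfies
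$$|\zeta(R)|^2\le(1-c_0)\delta|\mu|^2.$$
By Lemma 1, $T(I)=\mu+O_P(1)$. Hence (6) and the definition of $\zeta$ give, for all these $R$,
$$|T(I)|^2-|T(R)|^2\ge\tfrac12c_0\delta|\mu|^2,\qquad |T(R)-T(I)|\le C\delta|\mu|.\tag{7}$$

It remains to account for Steps 1 and 2. By the count in Appendix A, the estimates of $\alpha_p$ and $\beta_p$ are unbiased with variance $O(n^{p-2}M^{-p})$. The algorithm therefore uses $(1+o_P(1))T_w(R)+O_P(1)$ in place of $T_w(R)$, with errors that do not depend on $R$. By the second bound in (7), this changes the objective difference by $o_P(1)\,\delta|\mu|^2$. Since $I$ is admissible w.h.p., it is the unique maximizer.

*Proof of the converse:* We may add signals until $M\ge\sqrt n$, since this leaves $\mathcal I(M)=O(n)$. Pass to a subsequence with $\iota_n\to\iota<1$, and let $\mathsf Y=(Y_1,Y_2')$.

The product of the laws of $Y_1$ and $Y_2$ is invariant under relabeling. Using it as a reference measure gives $I(P^\star;\mathsf Y)\le I(Y_1;Y_2)$. By Proposition 3,
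$$H(P^\star\mid\mathsf Y)\ge(1-\iota-o(1))\,n\log n.\tag{8}$$

Draw $P'$ from the posterior, independently of $P^\star$ given $\mathsf Y$, and put $R'=P'P^{\star T}$. The pair $(Y_1,R'Y_2)$ has the same law as $(Y_1,Y_2)$. Let $\mathcal R_k$ be the set of permutations $R$ that move $k$ nodes and for which
$$\mathcal E_R\text{ holds},\qquad |T(R)-\mu|\le\log n,\qquad|T(I)-\mu|\le\log n.$$
These sets are determined by $(\mathsf Y,P^\star)$, and $R'\in\bigcup_k\mathcal R_k$ w.h.p.

We claim that for each fixed $\nu\in(0,1)$ and large $n$,
$$\mathbb E|\mathcal R_k|\le C_\nu\exp\big((1-\iota)k\log n+2\nu n\log n\big).\tag{9}$$
This is trivial if $\iota=0$ or $k=0$. Otherwise $\kappa\to0$, and (3) gives $M/\sqrt{n\log n}\to\infty$. By (6), every $R\in\mathcal R_k$ has $|\zeta(R)|^2\ge\delta|\mu|^2-o(n\log n)$. Proposition 2 with $x=(\delta\iota-2\nu)n\log n$ now gives (9).

By Markov's inequality, w.h.p. $|\mathcal R_k|\le n^2\,\mathbb E|\mathcal R_k|$ for all $k$. Encode $R'$ by $k(R')$ and its position in $\mathcal R_{k(R')}$, using a full description on the exceptional events. This gives
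$$H(P^\star\mid\mathsf Y)=H(R'\mid\mathsf Y,P^\star)\le\big((1-\iota)\,\mathbb E\,k(R')/n+2\nu+o(1)\big)n\log n.$$
Comparing with (8) and letting $\nu\downarrow0$, we obtain $\mathbb E\tau(R')\to0$.

Finally, put $\bar P=\mathbb E[P^\star\mid\mathsf Y]$, so that $\mathbb E\tau(R')=\mathbb E\|\bar P\|_F^2/n$. Every estimator $\widetilde P$ satisfies
$$\mathbb E\tau(\widetilde PP^{\star T})=\mathbb E\langle\widetilde P,\bar P\rangle/n\le(\mathbb E\tau(R'))^{1/2}\to0.\qquad∎$$

Let $M^\star$ solve $\mathcal I(M^\star)=n\log n$. Since $\mathcal I(tM)\ge t^2\mathcal I(M)$ for $t\ge1$, Theorem 1 locates the transition at $M^\star$ whenever $M^\star=o(n^{4/5})$. Signals in excess of $n^{4/5}$ can be discarded. The next result shows that this range covers isomorphic graphs with any pair of spectra bounded away from flat.

**Corollary 1.** Let $B_1,B_2$ be diagonal, and suppose that the normalized spectral variances $v_1=\alpha_2-1$ and $v_2=\beta_2-1$ are bounded away from zero. Then
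$$c\sqrt{n\log n}\le M^\star\le C(v_1v_2)^{-1/2}\,n^{3/4}\log^{1/4}n.$$
For all but a vanishing fraction of the $n!$ orderings of the diagonal of $B_2$, the transition is sharp and
$$M^\star=(1+o(1))\,\frac{(8n^3\log n)^{1/4}}{\sqrt{v_1v_2}}.$$

*Proof:* The lower bound follows from (3). Commutation gives $m_{1212}(I)=m_{1122}(I)$, and therefore
$$\Delta_{1212}-\Delta_{1122}=v_1v_2.\tag{10}$$
One of the two terms has magnitude at least $v_1v_2/2$, which proves the upper bound. Under a uniform ordering, each $\Delta_{1^p2^q}$ has mean zero and variance $O(1/n)$. By (10), only the term $M^4(v_1v_2)^2/(8n^2)$ then contributes to (2) at leading order. ∎

**Remark 1** (Matching without topology inference). Let $S_0=VBV^T$ with $\tau(B)=0$ and $\|B\|\le C$, for example a centered shift operator. For fixed $X$ with $\|X\|_F^2\le n$, the variable $\tau(XS_0)$ is centered and sub-Gaussian with scale $C/n$, by concentration on $O(n)$. Also, $I(V;Y_1,Y_2)\le CnM$, by comparison with white noise. The Donsker–Varadhan inequality gives $\mathbb E\tau(\widehat SS_0)\le C\sqrt{M/n}$ for every estimate with $\|\widehat S\|_F^2\le n$. Near $M^\star$, the nodes can thus be matched exactly while every estimate of the graph is asymptotically uncorrelated with it.

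### D. General Graphs

We now drop Assumption 2. For isomorphic graphs, $\Sigma_1$ and $\Sigma_2$ commute for any shift and any filters. Define the *rigidity*
$$\gamma=\min_{R\in\mathcal P_n\setminus\{I\}}\frac{\|\Sigma_1R\Sigma_2R^T-R\Sigma_2R^T\Sigma_1\|_F^2}{k(R)}.$$
If $\gamma=0$, a wrong matching also makes both covariances functions of a common symmetric matrix. Positivity of $\gamma$ is therefore necessary for identifiability when the shift and the filters are unrestricted.

**Theorem 2.** Let $\Sigma_1,\Sigma_2$ be deterministic, commute, and satisfy Assumption 1. If
$$C\gamma^{-1/2}n^{3/4}\log^{1/4}n\le M\le n,$$
then $\Pr(\widehat P_c\ne P^\star)\le Cn^{-2}$.

*Proof:* Let $F$ be $M^2/n$ times the difference between the values of $U_{1122}-U_{1212}$ at $R$ and at $I$. It is a bounded linear combination of the coordinates of $T(R)-T(I)$, so Lemma 1 gives $\operatorname{Var}F\le C\delta$. The numerator in the definition of $\gamma$ equals $2n(m_{1122}(R)-m_{1212}(R))$. Hence $\mathbb EF\ge M^2\gamma\delta/(2n)$.

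Since $\gamma$ is bounded, the hypothesis implies $M\ge\sqrt{n\log n}$. Apply Proposition 1 to $-F$ with $x=2k\log n$. Except with probability $n^{-2k}$, on $\mathcal E_R$ we have
$$F\ge\delta\big(M^2\gamma/(2n)-C'\sqrt{n\log n}\big)>0.$$
Summing over $R\neq I$ and adding $\Pr(\mathcal E^c)$ completes the proof. ∎

**Proposition 4.** Let $A$ be the adjacency matrix of $G(n,\mathsf p)$ with fixed $\mathsf p\in(0,1)$, and put $S=A/\sqrt{n\mathsf p(1-\mathsf p)}$. Let $\Sigma_i=f_i(S)$, where $f_i:\mathbb R\to[\Lambda^{-1},\Lambda]$ are fixed, continuous, and nonconstant on $[-2,2]$. Then $\gamma\ge c(f_1,f_2)>0$ w.h.p. Consequently, $O(n^{3/4}\log^{1/4}n)$ signals suffice for exact matching.

*Proof:* See Appendix D. ∎

## V. Examples on the Gaussian Model

Let both graphs have the same GOE shift, scaled to have limiting spectrum $[-2,2]$. Let $q_1(s)=s$, $q_2(s)=s^2-1,\dots$ be the orthonormal polynomials of the semicircle law. Take the power spectra $f_1=1+aq_1$ and $f_2=1+bq_l$, with fixed $l$ and small fixed $a,b\ne0$.

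Each $\Delta_w$ equals its semicircle value up to $O_P(1/n)$, which is negligible in (2). Using $q_1^2=1+q_2$, parity, and (10), we obtain the following thresholds.

| Second spectrum | First nonzero terms | Threshold |
|---|---|---|
| $l=1$ (monotone) | $\Delta_{12}=ab$ | $M^\star\asymp(n\log n)^{1/2}$ |
| $l=2$ (band-pass or band-stop) | $\Delta_{112}=a^2b$ | $M^\star\sim\big(4(1+a^2)n^2\log n/(a^4b^2)\big)^{1/3}$ |
| $l\ge3$ (multiband) | words of length four | $M^\star\asymp(n^3\log n)^{1/4}$ |

The transition is sharp in the last two rows. Thus the same graph exhibits three different exponents as one filter is changed, and (10) rules out a fourth, larger one.

## VI. Conclusions

We showed that blind graph matching does not need a common frequency ordering. For isomorphic graphs with Haar eigenbases and bounded, non-flat spectra, mixed moments of order at most four determine the sample complexity. For uncorrelated spectra, ignorance of the filters costs nothing at leading order.

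Three questions remain. We have not determined the constant when $\Delta_{12}$ stays away from zero. Our lower bound uses orthogonal invariance, and we have not bounded the rigidity for Laplacians or sparse graphs. Finally, we do not know whether polynomial-time methods can approach these thresholds.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Up to an additive constant, $T_w$ is the sum of the products in (1) multiplied by $(1+O(1/M))(j_we_w)^{-1/2}(nM)^{-r/2}$. Regard each product as a cycle whose vertices are signals.

Consider two cycles of lengths $r,r'$ that share $v\ge1$ vertices; disjoint cycles are independent. Wick's formula pairs the half-edges at each vertex. Each pairing splits the edges into $\ell$ closed trails, and each trail contributes $n$ times a normalized trace. The pairing that keeps the two cycles separate cancels in the covariance.

Every other pairing has $\ell\le v$. This is clear for $v=1$. For $v\ge2$, suppressing the unshared vertices leaves a loopless multigraph with $2v$ edges, in which every trail uses at least two edges.

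There are $O(M^{r+r'-v})$ pairs of cycles of each type, so the type has total coefficient $O(\epsilon^{r+r'-2v}n^{\ell-v})$. This is $O(\epsilon)$ unless $r=r'=v=\ell$. In that case, each edge is paired with a parallel edge of the other cycle, which forces $w=w'$.

For each first tuple, there are $j_w$ such configurations. They are the two edge pairings when $w=12$, and the letter-preserving symmetries of the cycle otherwise. A doubled edge contributes $n\alpha_2$, $n\beta_2$, or $n\varrho(R,R')$, according to its endpoints. Since $1/M\le\epsilon$, the formula follows. The same count gives $\operatorname{Var}U_{1^p},\operatorname{Var}U_{2^p}=O(n^{p-2}M^{-p})$. ∎

*Lemma 2.* We use the orthogonal Weingarten formula [13] in the following form. The expected normalized trace of a fixed product of matrices $VD_iV^T$ and $R^{\pm1}$ is a polynomial in the numbers $\tau(R^l)$ and in normalized traces of products of the $D_i$ and $D_i^T$. Its coefficients differ by $O(1/n)$ from those of the formula for free independence.

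Both formulas are exact at $R=I$, and $|1-\tau(R^l)|\le l^2\delta$. They therefore differ by $O(\delta/n)$.

For centered $a,b$ that are jointly free from $R$, put $b_R=RbR^T$. The free moment–cumulant formula [14] gives
$$\begin{aligned}\tau(ab_R)&=\theta^2\tau(ab),\\ \tau(ab_Rab_R)&=\theta^4\big(\tau(abab)-2\tau(ab)^2\big)+2\theta^2\tau(R^2)\tau(ab)^2.\end{aligned}\tag{11}$$
The first identity yields $\mathbb Em_w(R)-m_w^0=\theta^2\Delta_w+O(\delta/n)$ for $w=1^p2^q$.

For the remaining word, take $a=\Sigma_1-I$ and $b=\Sigma_2-I$. Then
$$m_{1212}(R)-m_{1212}^0=4\tau(ab_R)+2\tau(a^2b_R)+2\tau(ab_R^2)+\tau(ab_Rab_R).$$
By (11), its mean is
$$\theta^4\Delta_{1212}+O\big(\delta(|\Delta_{12}|+|\Delta_{112}|+|\Delta_{122}|+1/n)\big).$$
Dividing by $s_w$ proves (5). The formulas for $\varrho$ follow from $\varrho(R,R)=m_{12}(R)$ and $\mathbb E\Sigma_2\Sigma_1=(1+\kappa)I$.

Each trace depends on $V$ only through $V^TRV=I+V^T(R-I)V$. This map is $2\|R-I\|_F$-Lipschitz from the Frobenius norm to the nuclear norm. The normalized trace is therefore $C\sqrt{\delta/n}$-Lipschitz.

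On each component of $O(n)$, an $L_0$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cnt^2/L_0^2}$ [15, Ch. 5]. The two component means agree. Indeed, a monomial of degree less than $n$ omits some column of $V$, and negating that column exchanges the components. ∎

## Appendix B: Proof of Proposition 1

**Lemma 3.** Let $F$ be a $C^2$ function of a standard Gaussian vector with $\|\nabla^2F\|\le\eta$. Then
$$\Pr\big(F-\mathbb EF>\sqrt{2x\operatorname{Var}F}+2\eta x\big)\le e^{-x}.$$

*Proof:* Suppose first that $\eta<1/2$. For a Brownian motion $X_t$, write
$$F(X_1)-\mathbb EF=\int_0^1\langle a_t,dX_t\rangle,\qquad a_t=\mathbb E[\nabla F(X_1)\mid X_t].$$
Then $\int_0^1\mathbb E|a_t|^2dt=\operatorname{Var}F$, and $|a_t|$ is an $\eta$-Lipschitz function of a standard Gaussian vector. By [16], any such function $\xi$ satisfies $\log\mathbb Ee^{s\xi^2}\le s\mathbb E\xi^2/(1-2s\eta^2)$ for $0\le 2s\eta^2<1$.

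Take $p=1/(1-\eta)$ and $q=1/\eta$. The exponential martingale and two applications of Hölder's inequality give
$$\log\mathbb Ee^{F-\mathbb EF}\le\frac1q\log\mathbb Ee^{\frac{pq}2\int_0^1|a_t|^2dt}\le\frac1q\int_0^1\log\mathbb Ee^{\frac{pq}2|a_t|^2}dt\le\frac{\operatorname{Var}F}{2(1-2\eta)}.$$
For general $\eta$, apply this to $\lambda F$ with $0<\lambda<1/(2\eta)$ and optimize the Chernoff bound. ∎

We now construct a version of $T_w$ with Hessian $O(1/M)$. Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(x)=x$ on a sufficiently large interval. For a smooth path $X$ of symmetric matrices, the Fourier representation of $\psi$ and Duhamel's formula give
$$\|\psi(X)\|\le C,\quad\|\psi(X)'\|_F\le C\|X'\|_F,\quad\|\psi(X)''\|_*\le C(\|X'\|_F^2+\|X''\|_*).\tag{12}$$

For $Y\in\mathbb R^{n\times2M}$, let $\bar Z$ be the upper right block of
$$\psi\left(n^{-1/2}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}\right).$$
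Let $\bar g$ be $\epsilon^{-1}\bar Z^T\bar Z$ with its diagonal deleted, and put $u=\psi(\bar g)$. Deleting the diagonal at most doubles each of our norms. Along a unit-speed line in $Y$, (12) gives $\|\bar Z'\|_F\le Cn^{-1/2}$ and $\|\bar Z''\|_*\le C/n$. A second application gives
$$\|u\|\le C,\qquad\|u'\|_F\le CM^{-1/2},\qquad\|u''\|_*\le C/M.$$

Define $\bar T_w$ by replacing the inner products in $T_w$ with the entries of $\sqrt{nM}\,u$. Up to an additive constant and a bounded factor, it is the sum of $u_{i_1i_2}\cdots u_{i_ri_1}$ over distinct indices in prescribed blocks.

Write each constraint as $1_{i_s\ne i_t}=1-\mathbb E\xi_{i_s}\xi_{i_t}$, with a separate family of independent random signs for each pair $s<t$. The sum becomes a signed sum of at most $2^6$ averages of traces $\operatorname{tr}(D_1u\cdots D_ru)$, where the $D_t$ are diagonal contractions. Each trace has second derivative at most $C(\|u'\|_F^2+\|u''\|_*)$. Hence $\|\nabla^2\bar T_w\|\le C/M$.

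The corresponding $\bar F$ has Hessian at most $C\varsigma/M$ in standard Gaussian coordinates, and $\bar F=F$ on $\mathcal E_R$. Both have $L^4$ norm at most $\varsigma n^C$. Thus
$$\|\bar F-F\|_{L^2}\le C\varsigma n^Ce^{-M/4}\le C\varsigma/M.$$
Applying Lemma 3 to $\bar F$ proves the proposition. ∎

## Appendix C: Proof of Proposition 3

We approximate the score of the joint law by a cubic matrix polynomial, compute the resulting Fisher information, and integrate it along Brownian motion on $SO(n)$.

In this appendix, a random matrix is $O(a)$ if its spectral norm has $L^q$ norm at most $C_qa$ for every fixed $q$ and large $n$. Such bounds multiply, and they are preserved by conditional expectation. All bounds are uniform over $B_1,B_2$.

### 1) Conditioning on the Gram matrix

Put $Z_c=V^TY_c/\sqrt n$, $Z=[Z_1,Z_2]$, and $G=Z^TZ=I+\epsilon g$. For deterministic $D$ of bounded norm, define the *letter*
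$$h_{cd}(D)=\epsilon^{-1}\big(Z_c^TDZ_d-1_{c=d}\,\tau(DB_c)I\big).$$
Letters are $O(1)$ by (4).

We also have $G^{-1}=O(1)$. Indeed, $\Pr(|Zx|\le2t)\le(Ct)^n$ for each unit vector $x$. Using a $t^2$-net on the event $\|Z\|\le1/t$ gives $\Pr(s_{\min}(Z)\le t)\le(Ct)^{n/2}$ for small $t$.

A *monomial* of length $s$ is a product $h_{c_0c_1}(D_1)\cdots h_{c_{s-1}c_s}(D_s)$, with the identity having length zero. Call $g_{cd}=h_{cd}(I)$ *visible*, and call $h_{cd}(D)$ *hidden* if $\tau(B_cDB_d)=0$. Since $\tau(B_cB_d)$ is bounded below, every letter is a bounded multiple of a visible letter plus a hidden one.

**Lemma 4.** For every letter $h$, the matrix $\mathbb E[h\mid G]$ is, up to $O(\epsilon^3+1/M)$, a sum of boundedly many terms $a\epsilon^tF$. Here $a$ is deterministic and bounded, $t\in\{0,1,2\}$, and $F$ is a monomial in visible letters of length at most $t+1$.

*Proof:* Write $\equiv$ for equality of conditional expectations given $G$. Define
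$$\Pi=I-ZG^{-1}Z^T,\qquad \widetilde Z=[B_1^{-1}Z_1,B_2^{-1}Z_2],\qquad \widetilde Z^TZ=I+\epsilon H.$$
The blocks of $H$ are letters.

Let $X(Z)$ be an $n\times2M$ matrix with polynomial entries. Moving $Z$ in the direction $\Pi X$ leaves $G$ unchanged to first order. Differentiating $\Pi$ gives
$$\operatorname{div}(\Pi X)=\sum_{a,i}(\Pi\,\partial_{ai}X)_{ai}-(n-2M)\operatorname{tr}(G^{-1}Z^TX),\qquad \partial_{ai}=\partial/\partial Z_{ai}.$$
Apply Gaussian integration by parts to $f(G)\Pi X$, with $f$ smooth and compactly supported in the positive definite cone. We obtain
$$\langle\widetilde Z,X\rangle\equiv\operatorname{tr}(\mathsf SZ^TX)+\frac1n\sum_{a,i}(\Pi\,\partial_{ai}X)_{ai},\qquad \mathsf S=(\epsilon H+2\epsilon^2I)G^{-1}.\tag{13}$$

Consider a monomial $F_1h_{cd}(D)F_2$ with $h_{cd}(D)$ hidden, and put $D'=B_cD$. Choose $X$ to vanish outside block $c$ and to equal $D'Z_dF_2xy^TF_1$ there, for arbitrary fixed vectors $x,y$. Then $\langle\widetilde Z,X\rangle=y^TF_1Z_c^TDZ_dF_2x$. Because the letter is hidden, $Z_e^TD'Z_d=\epsilon h_{ed}(D')$ for both values of $e$.

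Write $\overline{\operatorname{tr}}=\operatorname{tr}/M$ and $N_f(D'')=Z_f^TD''\Pi D'Z_d$. Then (13) becomes
$$\begin{aligned}
F_1h_{cd}(D)F_2\equiv{}&\sum_eF_1\mathsf S_{ce}h_{ed}(D')F_2-1_{c=d}\,\epsilon\,\overline{\operatorname{tr}}(G^{-1}Z^TD'Z)\,F_1F_2\\
&+\sum_{F_1=F'h_{fc}(D'')F''}\overline{\operatorname{tr}}(F'')\,F'N_f(D'')F_2\\
&+\sum_{F_2=F'h_{fc}(D'')F''}\overline{\operatorname{tr}}\big(F'N_f(D'')\big)\,F_1F''+O(1/M).
\end{aligned}\tag{14}$$
The second term comes from differentiating the displayed factor $Z_d$ in $X$, after the centering of $h_{cd}(D)$ cancels. The two sums come from differentiating the right factor $Z_c$ of another letter. Differentiating a left factor $Z_c^T$ gives $1/M$ times a product of $O(1)$ matrices, with no trace, and these terms form the error.

Substitute $G^{-1}=I-\epsilon g+\epsilon^2g^2+O(\epsilon^3)$ in (14), including inside $\Pi$. Up to $O(\epsilon^3)$, the blocks of $\mathsf S$, $N_f$, and $G^{-1}Z^TD'Z$ become bounded combinations of terms $\epsilon^{t'}F$, with $F$ of length at most $t'$. For $\mathsf S$, we have $t'\ge1$.

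Next, replace $\overline{\operatorname{tr}}$ of each monomial by its expectation. Its gradient in standard Gaussian coordinates has norm $O(1/M)$, so the $L^q$ Poincaré inequality bounds the error by $O(1/M)$.

Consequently, (14) rewrites a monomial of length $s$ containing a hidden letter as terms of two kinds. The first kind has length at most $s-2$. The second carries a factor $\epsilon^{t'}$ with $t'\ge1$ and has length at most $s+t'$.

Start from $h$, split letters into visible and hidden parts, apply this rule repeatedly, and discard terms carrying $\epsilon^3$. Every step raises the power of $\epsilon$ or shortens the monomial, and a term with $\epsilon^t$ always has length at most $t+1$. The process ends after boundedly many steps with only visible letters. ∎

### 2) Fisher information

Let $\mathbb P$ be the law of $(Y_1,Y_2)$, let $\mathbb Q$ be the product of its marginals, and put $L=d\mathbb P/d\mathbb Q$. Rotating $Y_2$ by an independent Haar element of $SO(n)$ turns $\mathbb P$ into $\mathbb Q$.

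For $a<b$, let $K_{ab}=e_ae_b^T-e_be_a^T$, and let $\nabla_{ab}f$ be the derivative of $f(Y_1,e^{sK_{ab}}Y_2)$ at $s=0$. Define
$$\mathcal D=\frac1{n-1}\sum_{a<b}\nabla_{ab}^2,\qquad\Gamma(f,h)=\frac1{n-1}\sum_{a<b}\nabla_{ab}f\,\nabla_{ab}h,\qquad J=\mathbb E_{\mathbb P}\Gamma(\log L,\log L).$$

**Lemma 5.** For $\sqrt n\le M\le n^{4/5}$,
$$J\le\sum_wj_w\mu_w^2+C(|\kappa|+\epsilon)|\mu|^2+Cn.$$

*Proof:* For a function $f$ of $G$, write $\dot f=\partial f/\partial g_{12}$, with $g_{21}=g_{12}^T$. Direct differentiation gives
$$\Gamma(f,h)=\frac n{(n-1)M}\Big[\operatorname{tr}(G_{11}\dot fG_{22}\dot h^T)-\operatorname{tr}(\dot fG_{21}\dot hG_{21})\Big].\tag{15}$$

The density $\phi$ of $Y=[Y_1,Y_2]$ is a function of $G$, so $\nabla_Y\log\phi=Y\Xi$ for a symmetric matrix $\Xi$. Differentiating the Gaussian mixture gives $G\Xi=-\mathbb E[Z^T\widetilde Z\mid G]$. The marginal densities do not involve $g_{12}$. Therefore
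$$\frac{\partial\log L}{\partial g_{12}}=n\epsilon\,\Xi_{12}=M\big[G^{-1}(g-\mathbb E[H^T\mid G])\big]_{12}.\tag{16}$$

By Lemma 4, the last block is, up to $O(\epsilon^3+1/M)$, a bounded combination of visible monomials of length at most three from block 1 to block 2. There are exactly seven of these:
$$g_w=g_{w_1w_2}\cdots g_{w_{r-1}w_r},\qquad w\in\mathcal W.$$

Let $Q_w$ be the same matrix product with its sums restricted to paths through distinct signals. We claim that $g_w=Q_w+c_wQ_{12}+O(M^{-2/5})$ for bounded deterministic $c_w$.

By the Poincaré inequality, each diagonal entry of $g$ or of $g_{cd}g_{dc}$ is within $O(M^{-1/2})$ of its mean. The largest such deviation is thus $O(M^{-2/5})$, and we may delete the diagonal of $g$. The remaining repeated indices are backtracking steps. They produce $g_{12}=Q_{12}$ multiplied by the diagonal of some $g_{cd}g_{dc}$. Paths with two such steps give the entrywise cube of $g_{12}$, whose Frobenius norm is $O(M^{-1/2})$. This proves the claim.

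Differentiating (1) gives $\dot T_w=(1+O(1/M))\sqrt{j_w/e_w}\,Q_w$. By (15) and (16), the squared distance from $\log L$ to the span of the $T_w$, in the form $\mathbb E_{\mathbb P}\Gamma$, is at most
$$CM^2(\epsilon^6+M^{-4/5})\le Cn.$$

It remains to compute the projection on this span. Apply the Wick count of Appendix A to two paths with $r,r'$ vertices and common endpoints. If they share $v$ vertices, there are $\ell\le v-1$ trails. Their contribution to $M^{-1}\mathbb E\langle Q_w,Q_{w'}\rangle$ is $O(\epsilon^{r+r'-2v}n^{\ell-v+1})$. Only identical paths contribute at leading order, so
$$\mathbb E\Gamma(T_w,T_{w'})=1_{w=w'}\,j_w(1+\kappa)^{j_w-1}+O(\epsilon).$$
This matrix has a bounded inverse because $1+\kappa=\tau(B_1B_2)\ge c$.

Integration by parts on $SO(n)$ gives $\mathbb E\Gamma(\log L,T_w)=-\mathbb E\mathcal DT_w$. Use (5) with $R=e^{sK_{ab}}$, for which $\delta=2(1-\cos s)/n$, and let $s\to0$. We find
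$$\mathbb E\Gamma(\log L,T_w)=j_w\mu_w+O(\epsilon|\mu|+1).$$
Pythagoras' theorem and $|\mu|\le CM$ complete the proof. ∎

### 3) Integration along the flow

Let $O_t$ be an independent Brownian motion on $SO(n)$ with generator $\mathcal D$. Let $\mathbb P_t$ be the law of $(Y_1,O_tY_2)$, and let $J_t$ be its Fisher information relative to $\mathbb Q$.

On each orbit, $O\mapsto L(Y_1,OY_2)$ is a smooth positive probability density. Apply de Bruijn's identity on each orbit, together with the logarithmic Sobolev inequality on $SO(n)$, whose constant is $O(1/n)$ in the Frobenius metric [15, Ch. 5]. For every $t_0>0$,
$$I(Y_1;Y_2)=\int_0^{t_0}J_t\,dt+D_{\rm KL}(\mathbb P_{t_0}\|\mathbb Q)\le\int_0^{t_0}J_t\,dt+CJ_{t_0}.\tag{17}$$

The law of $O_t$ is invariant under conjugation, so $O'=V^TO_tV$ is independent of $V$. Hence $\mathbb P_t$ is a mixture of models with the pairs $(B_1,O'B_2O'^T)$, all having the same $\mathbb Q$. By Lemma 2, their parameters satisfy, in every $L^q$,
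$$\mu_w'=\tau(O_t)^{j_w}\mu_w+O(\epsilon|\mu|+1),\qquad\kappa'=O(|\kappa|+1/n).$$

As a function on the group, $\tau$ satisfies $\mathcal D\tau=-\tau$ and $\Gamma(\tau,\tau)\le C/n^2$. Thus $\tau(O_t)$ has mean $e^{-t}$ and variance at most $Ct/n^2$. Convexity of Fisher information and Lemma 5 now give, uniformly for $t\le t_0$,
$$J_t\le\sum_wj_we^{-2j_wt}\mu_w^2+o(n\log n).$$
Substituting into (17) yields
$$I(Y_1;Y_2)\le\big(\tfrac12+Ce^{-4t_0}\big)|\mu|^2+o(n\log n).$$
Letting $t_0\to\infty$ after $n\to\infty$ proves the proposition. ∎

## Appendix D: Proof of Proposition 4

Constants here may depend on $\mathsf p$, $f_1$, and $f_2$. Put $\chi(R)=m_{1122}(R)-m_{1212}(R)$, so that $\gamma=\min_R2\chi(R)/\delta$. Let $\chi^0(R)$ be its value when $S$ is replaced by a semicircular variable free from $R$.

Let $a,b$ be $f_1,f_2$ centered under the semicircle law. Set $v=\mathbb Ea^2\,\mathbb Eb^2$, $q=\mathbb Ea^2b^2$, and $\kappa_0=\mathbb Eab$. By (11) and $\tau(R^2)\le1$,
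$$\chi^0(R)\ge(1-\theta^2)\big[(1-\theta^2)v+\theta^2(v+q-2\kappa_0^2)\big].$$
Both $v$ and $q$ are at least $\kappa_0^2$. Equality in both would make $a^2$ constant, which is impossible for a nonzero continuous centered function. Hence $\chi^0(R)\ge c\delta$, and it suffices to prove
$$\max_{R\ne I}|\chi(R)-\chi^0(R)|/\delta\to0\quad\text{in probability}.\tag{18}$$

Write $R=I+E$, where $E$ is supported on the set $\mathcal J$ of moved nodes. Since $\chi(I)=0$, the quantity $\chi(R)$ is a signed sum of terms $\tau(F_1E_1\cdots F_lE_l)$. Here $l\ge1$, $E_i\in\{E,E^T\}$, and each $F_i$ is a product of covariances. Changing one $F_i$ by $X$ changes such a term by at most
$$C\sqrt k\,\|X_{\mathcal J\mathcal J}\|_F/n.\tag{19}$$

*Entry bounds.* Put $W=S-\mathbb ES$ and $e=\mathbf 1/\sqrt n$. W.h.p. $\|W\|\le2+o(1)$. For a fixed polynomial $f$, let $X_f$ be $f(W)$ minus its semicircle mean times $I$.

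Exchangeability and $\mathbb E\|f(W)\|^2\le C$ show that the off-diagonal entries of $X_f$ and the coordinates of $f(W)e$ have second moments $O(1/n)$. The diagonal entries of $X_f$ have mean $o(1)$ and variance $O(1/n)$ by the usual count of closed walks.

For bounded-degree polynomials in Bernoulli$(\mathsf p)$ variables, every fixed $L^q$ norm is at most a constant times the $L^2$ norm [17, Ch. 10]. Consequently,
$$\max_i|(X_f)_{ii}|+\|f(W)e\|_\infty=o_P(1),\qquad\sum_{i\ne l}(X_f)_{il}^6=O_P(1/n).\tag{20}$$

*Reduction to polynomials of $W$.* We have $S=W+\beta ee^T+o(1)$ with $\beta\asymp\sqrt n$, and its top eigenvector is $e+O_P(1/\beta)$. With $\Pi_e=I-ee^T$, every bounded continuous $f$ therefore satisfies
$$f(S)=f(\Pi_eW\Pi_e)+(f(\lambda_{\max})-f(0))ee^T+o_P(1)$$
in spectral norm.

Approximate $f_1,f_2$ within $\nu$ by polynomials on $[-3,3]$. Each $F_i$ then differs from the corresponding polynomial of $W$ by a matrix of norm $C\nu+o_P(1)$, plus a bounded combination $X$ of matrices $W^see^TW^t$.

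By (20), $\|X_{\mathcal J\mathcal J}\|_F\le\min\{O_P(1),o_P(1)k\}=o_P(1)\sqrt k$, uniformly in $\mathcal J$. By (19), $\chi$ changes by at most $(C\nu+o_P(1))\delta$. By (11), $\chi^0$ changes by at most $C\nu\delta$. It is thus enough to prove (18) for polynomials of $W$.

*Small $\delta$.* Hölder's inequality and (20) give, uniformly in $\mathcal J$,
$$\|(X_f)_{\mathcal J\mathcal J}\|_F^2\le k\big(o_P(1)+O_P(1)\delta^{1/3}\big).$$
Using (19), replace each $F_i$ by its semicircle mean. The result differs from $\chi^0(R)$ by $O(\delta^2)$, because every other term of the free moment formula contains at least two normalized traces of products of the $E_i$. Therefore
$$|\chi(R)-\chi^0(R)|/\delta\le o_P(1)+O_P(1)\delta^{1/6}.\tag{21}$$

*Large $\delta$.* Replace $W$ by $\psi(W)$, with $\psi$ as in Appendix B; the two agree w.h.p. Wigner matrices with bounded entries are asymptotically free from deterministic matrices of bounded norm [14, Ch. 4]. Passing to subsequences, we obtain $\mathbb E\chi(R)-\chi^0(R)\to0$ uniformly in $R$.

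By (12), $n\chi(R)$ has gradient at most $C$ and Hessian at most $C/n$ as a function of the edge variables. The squared changes caused by flipping single edges therefore sum to at most $C$. This implies $\Pr(n|\chi-\mathbb E\chi|>t)\le2e^{-ct^2}$ [18, Thm. 6.7].

A union bound with $t=C\sqrt{n\log n}$ gives $\max_R|\chi(R)-\chi^0(R)|=o_P(1)$. Use this for $\delta\ge\delta_0$, use (21) for $\delta<\delta_0$, and let $\delta_0\downarrow0$. This proves (18). ∎
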